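# Phantom Confounders: How Many Moments Does It Take to Prove That Judges Are Confounded?

Claude

*Autonomous unpublished manuscript*

## Abstract

Confounder-aware aggregation reads the extra latent factors in a matrix of judge scores as shared biases. However, judges who respond to quality alone, each on its own monotone scale, also produce extra factors. We ask how many moments of the scores are needed to rule out this second explanation. For Gaussian factor models with independent noise and repeatable queries, we determine the answer up to absolute constants, for every loading matrix and any number of confounders. When the judges are nonnegatively correlated, it is the least $m$ such that $\epsilon_j\binom{j+m}{j}\ge1$ for some $j$, where $\epsilon_j$ is the distance of the normalized loadings from the best $j$-dimensional subspace. We also show that, up to closure, the absence of confounders imposes only one constraint on the first three moments: the covariance must be completely positive. For bounded scores, we find the exact range of the two leading eigenvalues without confounders and derive a label-free test.

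## 1 Introduction

Panels of LLM judges make correlated errors. The CARE framework of Zhao et al. (2026) attributes these errors to latent confounders. CARE-SVD extracts the confounders from the low-rank part of the precision matrix, and CARE-Tensor extracts them from a third-order moment tensor. The factors other than quality are then interpreted as biases such as verbosity or style.

The guarantees for these methods take the latent model as given, and there is a competing explanation for the same factors. Suppose every judge sees only quality, but lenient judges distinguish among bad answers while strict judges distinguish among good ones. The scores then lie near a bent monotone curve, and a linear model reports the bends as further factors. We call these *phantom confounders*. This raises the question: ***which moments of the scores can prove that a confounder is real?***

We study it through *twins*, which are confounder-free panels with exactly the same moments as a given panel up to a given order.

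**Summary of Contributions.**

1. We determine, up to absolute constants, the first order at which a Gaussian panel has no twin (Theorem 4.1). With $k$ confounders of strength $\epsilon$ and $k$ fixed, this order is $\Theta(\epsilon^{-1/k})$. In particular, no fixed order suffices.
2. We characterize, up to closure, the first three moments of confounder-free panels (Theorem 4.2). These are all the moments that CARE fits.
3. We show a jump at order four. Three moments miss $k$ confounders that are nearly as strong as quality, while four expose them down to strength $\Theta(k^{-2})$ (Theorem 4.4).
4. We give a sharp spectral certificate of confounding for bounded scores (Theorem 4.5).

## 2 Background and Overview

**Latent-variable models for judges.** CARE places judge scores $J\in\mathbb R^p$, a quality $Q$ and confounders $C_1,\dots,C_k$ in one graphical model. In the Gaussian case, the precision matrix of $J$ is $S-L$. The sparse matrix $S$ records edges between judges, and the rank of $L$ counts the latent factors. In the mixture case, $Q$ and $C$ are binary, and the parameters are read from moments of order at most three.

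**Completely positive matrices.** A matrix is *completely positive* if it equals $BB^\top$ for an entrywise nonnegative $B$. These matrices form a closed convex cone $\mathrm{CP}_p$ with nonempty interior. For $p\ge5$, this cone is strictly smaller than the cone of positive semidefinite matrices with nonnegative entries (Berman & Shaked-Monderer, 2003).

**Cubature.** A *degree-$d$ rule* on $\mathbb R^k$ is a finitely supported probability measure with the moments of $\mathcal N(0,I_k)$ through order $d$. Our Gaussian twins come from rules whose nodes are ranked in the same order by every judge.

## 3 Phantom Confounders and Moment Twins

### 3.1 Framework Setup

A *panel* is a random vector $J\in\mathbb R^p$ with finite variance. It is **confounder-free** if there is a real random variable $U$ such that:

- the scores $J_1,\dots,J_p$ are independent given $U$;
- $\mathbb E[J_i\mid U]=f_i(U)$ with each $f_i$ nondecreasing.

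This is the naive graph of Zhao et al. (2026, Figure 1a) without a linearity assumption. A **$d$-twin** of $J$ is a confounder-free panel with the same mixed moments as $J$ through total order $d$.

A **Gaussian panel** has the form
$$
J_i=a_i\langle v_i,H\rangle+\xi_i,\qquad H\sim\mathcal N(0,I_{k+1}),\quad k\ge1 .
$$
Here $a_i>0$, the unit vectors $v_i$ span $\mathbb R^{k+1}$, and the noises $\xi_i\sim\mathcal N(0,\sigma_i^2)$ are independent of each other and of $H$. This is CARE's Gaussian model with diagonal $S$. Correlation between quality and confounders is covered by whitening $H$.

**Goals and Assumptions.** We want to isolate the obstacle that remains when judge noise can be averaged away. Let $J^{(r)}\in\mathbb R^{pr}$ be the panel in which each judge is queried $r$ times with fresh noise. The **exposure order** is
$$
d^*=\min\{d:\ J^{(r)}\text{ has no }d\text{-twin for some }r\}.
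$$
Always $d^*\ge2$. Define the **widths** of the loadings and the associated index by
$$
\epsilon_j=\min_{\dim V=j}\ \max_i\ \operatorname{dist}(v_i,V)\in(0,1]\qquad(1\le j\le k),
$$
$$
m^*=\min\Big\{m\ge1:\ \epsilon_j\tbinom{j+m}{j}\ge1\text{ for some }j\Big\},
$$
where $V$ ranges over linear subspaces. Both are unchanged by rotations of $H$, so they do not depend on which factor is called quality.

### 3.2 Twin Algorithm

In a twin, the confounders are functions of quality, yet they must look independent of it to every polynomial of degree $d$. We use the fact that degree-$d$ rules on the line come in a continuous family. Each value of the confounders receives its own, slightly displaced, rule for quality.

**Algorithm 1: Construction of a $d$-twin**

1. **Coordinates.** Rotate $H$ to $(Q,C)$ so that the relative loadings on $C_j$ are $O(j\epsilon_j)$ (Lemma A.5).
2. **Confounder rule.** Build a degree-$d$ rule for $C$ whose nodes lie on a short path (Lemma A.4).
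3. **Threading.** Attach to each node a rule for $Q$, displaced according to the node's position along the path (Lemmas A.2 and A.3).
4. **Scores.** Apply the original loadings and add the original noise.

## 4 Theoretical Analysis

We treat (i) arbitrary orders, (ii) orders up to three, (iii) order four, and (iv) bounded scores. The proofs are in Appendix A.

**Theorem 4.1 (Exposure order).** *Consider a Gaussian panel. If $\langle v_i,v_{i'}\rangle<0$ for some pair of judges, then $d^*=2$. Otherwise,*
$$
\frac{m^*}{91}\ \le\ d^*\ \le\ 1572\,m^* .
$$
*More precisely, let $j$ satisfy $\epsilon_j\binom{j+m^*}{j}\ge1$, and let $\tau^2=\max_i\operatorname{Var}(J_i)/a_i^2$. Then $J^{(r)}$ has no twin of order $1572\,m^*$ once $r\ge C_0\,\tau^2j^2(m^*)^3/\epsilon_j^2$, where $C_0$ is an absolute constant.*

Since $(m/j)^j\le\binom{j+m}{j}\le(m+1)^j$, for fixed $k$ this gives
$$
d^*\asymp\min_j\ \epsilon_j^{-1/j}.
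$$
Several weak confounders are therefore easier to expose than one.

For the first three moments there is an exact answer, and it needs no Gaussian assumption.

**Theorem 4.2 (Moments of order at most three).**

*(a) The covariance of a confounder-free panel is completely positive.*

*(b) Let $J=Y+\xi$, where $Y$ and $\xi$ are independent with finite third moments, and $\xi$ has independent coordinates ($\xi=0$ is allowed). If $\operatorname{Cov}(Y)=BB^\top$ with $B$ entrywise positive, then $J$ has a 3-twin $Y'+\xi$ with $Y'$ finitely supported.*

*(c) The triples (mean, covariance, third central moment) of confounder-free panels with finite third moments have closure $\mathbb R^p\times\mathrm{CP}_p\times\mathrm{Sym}^3(\mathbb R^p)$.*

Membership in this closure is thus NP-hard to decide, because membership in $\mathrm{CP}_p$ is (Dickinson & Gijben, 2014).

**Corollary 4.3.** *Each of the following panels has a 3-twin:*

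1. *any panel with finite third moments and covariance in the interior of $\mathrm{CP}_p$;*
2. *the judges of any Gaussian graphical model on $(J,Q,C)$ whose graph is connected and whose precision matrix has nonpositive off-diagonal entries, with edges between judges allowed;*
3. *any $Y+\xi$ with the independence and moment properties in (b), such that $\operatorname{Cov}(Y)$ has positive entries and rank at most two.*

In these cases, the population precision matrix and third-order tensor used by CARE coincide with those of a confounder-free panel. One further moment can change the picture.

**Theorem 4.4 (The jump at order four).** *Let $k\ge3$ and $0<\epsilon<1$. Consider the Gaussian panel*
$$
J_{l,\pm}=Q\pm\epsilon C_l+\xi_{l,\pm}\qquad(l=1,\dots,k),\tag{1}
$$
*with $(Q,C)\sim\mathcal N(0,I_{k+1})$ and noise variance $\sigma^2$. Then $d^*\ge4$. Moreover:*

- *if $\epsilon\le k^{-2}/120$, then $d^*\ge6$;*
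- *if $\epsilon\ge3\cdot10^5\,k^{-2}$, then $d^*=4$, and any $r\ge800(2+\sigma^2)/\epsilon^2$ suffices.*

The twins of Theorem 4.2 may take rare, large values. When the score range is known, second moments carry more information.

**Theorem 4.5 (Bounded scores).** *Let $J\in[0,1]^p$, $p\ge2$, satisfy $\mathbb E[J_i\mid U]=f_i(U)$ with each $f_i$ nondecreasing. The two largest eigenvalues of $\operatorname{Cov}(f(U))/p$ satisfy*
$$
0\le\kappa_2\le\kappa_1-4\kappa_1^2 .\tag{2}
$$
*For even $p$, every pair satisfying (2) arises from a confounder-free panel of binary judges.*

*Suppose also that $\|\mathbb E\operatorname{Cov}(J\mid U)\|_{\rm op}\le\Delta$. Let $\hat\lambda_1\ge\hat\lambda_2$ be the top eigenvalues of $\hat\Sigma/p$, where $\hat\Sigma$ is the empirical covariance of $n$ i.i.d. items. With probability at least $1-\delta$,*
$$
\hat\lambda_2-\hat\lambda_1+4\hat\lambda_1^2\ \le\ \frac{2\Delta}{p}+\frac{3}{2\sqrt n}\Big(1+\sqrt{2\log(1/\delta)}\Big).\tag{3}
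$$

Confounder-free panels satisfy the hypothesis with $\Delta=1/4$, so a violation of (3) rejects them at level $\delta$. Larger values of $\Delta$ allow direct dependence between judges.

## 5 Worked Examples

### 5.1 Equally Strong Confounders

**Setup.** Take panel (1) with any $k\ge1$, and let $m_0$ be the least $m\ge1$ with $\epsilon\binom{k+m}{k}\ge1$.

**Results.** Every $\epsilon_j$ is at most $\epsilon$. The smallest eigenvalue of $\frac1{2k}\sum_iv_iv_i^\top$ is $\epsilon^2/(k(1+\epsilon^2))$, so $\epsilon_k\ge\epsilon/\sqrt{2k}$. Lemma A.1 gives $m_0\le m^*\le4m_0$, and hence $d^*\asymp m_0$ with absolute constants. A single confounder requires $\Theta(1/\epsilon)$ moments.

### 5.2 Binary Quality and a Binary Confounder

**Setup.** Let $J=aQ+bC+\xi$, where $(Q,C)\in\{0,1\}^2$ has any law and the Gaussian noise is independent across judges. Suppose that $\operatorname{Cov}(aQ+bC)$ has positive entries.

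**Results.** Corollary 4.3(3) supplies a 3-twin with the same noise. For every partition of the judges into three views, the two panels have the same three-view tensor.

## 6 Related Work

**Dependence among judges.** Zhao et al. (2026) study recovery within a specified latent model. Balasubramanian et al. (2026) model dependence through Ising interactions and latent factors. We compare a confounded model with all monotone one-factor explanations at once.

**Spurious factors and unidimensionality.** It is classical that nonlinear responses to one trait create "difficulty factors" (Ferguson, 1941; McDonald & Ahlawat, 1974). Our null class is essentially the monotone unidimensional model of Holland & Rosenbaum (1986). They require stochastic monotonicity, which all our constructed twins satisfy, and they derive conditional association as a necessary condition. Ellis & Junker (1997) characterize the model for infinitely many items.

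Closest to our question, Ellis (2014) proves a correlation inequality for binary items, and inequality (7) below is a variant of it. Ligtvoet (2022) shows that partial checks of conditional association lose much information, and Ellis & Sijtsma (2023) develop a test against multifactor alternatives. These works analyze particular necessary conditions, whereas our twins defeat every condition expressible in moments of a given order. We know of no earlier determination of the order required.

**Cubature on curves.** Design curves of degree $t$ on a fixed $n$-dimensional sphere or closed manifold have optimal length of order $t^{n-1}$ (Ehler & Gröchenig, 2023; Ehler, 2026). Our exponent has a similar geometric origin. Our curves must also be monotone, and our bounds are anisotropic and uniform in the dimension.

The proofs use several classical tools: quadratures from modified Jacobi matrices (Golub, 1973), Carathéodory–Tchakaloff reduction, and the dimension count behind lower bounds for cubature. The degree-five rule is that of Stroud & Secrest (1963), thinned by orthogonal arrays as in Victoir (2004) and Kuperberg (2006).

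## 7 Conclusion

We have shown **(i)** how many moments expose a Gaussian confounder, up to absolute constants; **(ii)** that up to closure, three moments test only complete positivity; and **(iii)** which pairs of leading eigenvalues bounded, confounder-free judges can produce.

The constants are large and not optimized. Theorem 4.1 assumes Gaussian latents, independent noise and repeatable queries, and it concerns exact moments rather than sample complexity. The results do not dispute CARE's empirical gains. They identify when interpreting its factors as confounders requires evidence beyond the moments it fits.

## Appendix A: Proofs

Sections A.1 and A.2 prove the two bounds of Theorem 4.1. Its first assertion follows from Theorem 4.2(a), since completely positive matrices have no negative entries. Sections A.3–A.5 prove the remaining results. Throughout, $|\cdot|$ is the Euclidean norm.

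**Lemma A.1.** *For integers $j,m\ge1$ and $A\ge4$,*
$$
\binom{j+Am}{j}\ge\frac{A+1}{2}\,j\binom{j+m}{j}.
$$

*Proof.* The ratio of the two binomial coefficients is $\prod_{i=1}^j\frac{Am+i}{m+i}\ge\prod_{i=1}^j\frac{A+i}{1+i}$. In the last product, the first factor is $(A+1)/2$. For $i\ge2$, the $i$th factor is at least $i/(i-1)$, because $A(i-1)\ge2i$. ∎

### A.1 Proof of Theorem 4.1: Lower Bound

Fix $d\ge2$.

**Lemma A.2 (Sliding rules).** *There are degree-$d$ rules $\gamma_\alpha$ on $[-2\sqrt d,2\sqrt d]$, indexed by $\alpha\in[-\pi/4,\pi/4]$, such that*
$$
|x-x'|\ge\frac{|\alpha-\alpha'|}{2\sqrt d}\qquad\text{for all }x\in\operatorname{supp}\gamma_\alpha,\ x'\in\operatorname{supp}\gamma_{\alpha'} .
$$

*Proof.* The orthonormal Hermite polynomials satisfy
$$
x\psi_n=\sqrt{n+1}\,\psi_{n+1}+\sqrt n\,\psi_{n-1},\qquad \psi_n'=\sqrt n\,\psi_{n-1}.
$$
Let $T_\alpha$ be the symmetric tridiagonal matrix indexed by $0,\dots,d-1$, with off-diagonal entries $\sqrt1,\dots,\sqrt{d-1}$. Its diagonal is zero except for the last entry, which is $\sqrt d\tan\alpha$. Let $\gamma_\alpha$ be its spectral measure at index $0$. Absolute row sums give $\|T_\alpha\|_{\rm op}\le2\sqrt d$.

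The $n$th moment of $\gamma_\alpha$ is $(T_\alpha^n)_{00}$, a weighted sum over closed walks from $0$. The $n$th Gaussian moment is the same sum for the infinite matrix of the Hermite recurrence. A closed walk of length at most $2d-2$ can neither use the loop at $d-1$ nor reach $d$. So the moments agree through order $2d-2\ge d$.

An eigenvector with eigenvalue $x$ is proportional to $(\psi_n(x))_{n<d}$, and the last row gives $\psi_d(x)=\tan\alpha\cdot\psi_{d-1}(x)$. Consecutive Hermite polynomials have no common zero, so $\psi_{d-1}+i\psi_d$ has a smooth argument $\theta$. On $\operatorname{supp}\gamma_\alpha$ we have $\theta\equiv\alpha\pmod\pi$. Using $\psi_{d-1}'=x\psi_{d-1}-\sqrt d\,\psi_d$,
$$
\theta'(x)=\sqrt d-\frac{x\,\psi_d\psi_{d-1}}{\psi_d^2+\psi_{d-1}^2}.
$$
Hence $|\theta'|\le2\sqrt d$ on $[-2\sqrt d,2\sqrt d]$. Since $|\alpha-\alpha'|\le\pi/2$, we also have $|\theta(x)-\theta(x')|\ge|\alpha-\alpha'|$, and the claim follows. ∎

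**Lemma A.3 (Threading).** *Let $\|\cdot\|_*$ be a norm on $\mathbb R^k$. Suppose some degree-$d$ rule has nodes $c_1,\dots,c_N$ with*
$$
\sum_{s<N}\|c_{s+1}-c_s\|_*\le\frac{\pi}{4\sqrt d}.
$$
*Let $J_i=b_i(Q+\langle\beta_i,C\rangle)+\xi_i$ be a Gaussian panel with $H=(Q,C)$, $b_i>0$, and $|\langle\beta_i,c\rangle|\le\|c\|_*$ for all $i$ and $c$. Then every $J^{(r)}$ has a $d$-twin.*

*Proof.* Put
$$
\alpha_s=-\frac\pi4+2\sqrt d\sum_{t<s}\|c_{t+1}-c_t\|_*\in[-\pi/4,\pi/4].
$$
Draw $C'=c_s$ from the rule, and then draw $Q'\sim\gamma_{\alpha_s}$. The conditional moments of $Q'$ through order $d$ are Gaussian for every $s$. Thus $(Q',C')$ has the moments of $(Q,C)$ through order $d$.

By Lemma A.2 and the triangle inequality, any two atoms of $(Q',C')$ satisfy $|q-q'|\ge\|c-c'\|_*$. So $C'$ is a function of $Q'$, and each $Q'+\langle\beta_i,C'\rangle$ is a nondecreasing function of $Q'$. Replacing $(Q,C)$ by $(Q',C')$ and keeping the independent noise gives a twin, with $U=Q'$. ∎

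**Lemma A.4 (A short rule).** *There is a degree-$d$ rule on $\mathbb R^k$ whose nodes can be ordered so that, for every $j$, coordinate $j$ has total variation at most $8\sqrt d\binom{j-1+d}{d}$.*

*Proof.* Put $N_j=\binom{j+d}{d}$. We construct degree-$d$ rules $\nu_j$ on $[-2\sqrt d,2\sqrt d]^j$ with at most $N_j$ nodes, such that $\nu_j$ has marginal $\nu_{j-1}$. Start with the one-point measure $\nu_0$.

Given $\nu_{j-1}$, consider weights on the support of $\nu_{j-1}\otimes\gamma_0$. Require that the marginal be $\nu_{j-1}$. Also require the Gaussian integral for each of the $N_j-N_{j-1}$ monomials of degree at most $d$ that involve coordinate $j$. These are at most $N_j$ linear equations, and the product measure is a nonnegative solution. By Carathéodory's theorem for cones, some nonnegative solution has at most $N_j$ nonzero weights. This is $\nu_j$.

Order the nodes of $\nu_k$ lexicographically. They fall into at most $N_{j-1}$ consecutive blocks, within each of which coordinate $j$ is nondecreasing. Each block, together with the step to the next block, contributes at most $8\sqrt d$. ∎

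**Lemma A.5 (Coordinates).** *Suppose that $\epsilon_1\le1/4$ and all $\langle v_i,v_{i'}\rangle\ge0$. Then $H$ has orthonormal coordinates $(Q,C)$ in which $\langle v_i,H\rangle=t_i(Q+\langle\beta_i,C\rangle)$, with $t_i>0$ and $|\beta_{ij}|\le4j\epsilon_j$.*

*Proof.* All $v_i$ lie within $1/4$ of one line, so $|\langle v_i,v_1\rangle|\ge\frac{15}{16}-\frac1{16}$. Hence $t_i:=\langle v_i,v_1\rangle\ge7/8$. Let $Q=\langle v_1,H\rangle$, let $\Pi$ be the projection onto $v_1^\perp$, and put $\beta_i=\Pi v_i/t_i$.

Fix $j$ and a subspace $V$ attaining $\epsilon_j$. Write $v_i=y_i+z_i$ with $y_i\in V$ and $z_i\perp V$, so that $|z_i|\le\epsilon_j\le1/4$. The space $W_j=V\cap v_1^\perp=V\cap y_1^\perp$ has dimension $j-1$. Write $y_i=s_iy_1+w_i$ with $w_i\in W_j$. Then $|s_i|\le1/|y_1|\le4/\sqrt{15}$. Since $\Pi y_1=-\Pi z_1$, we get $\Pi v_i=w_i+\Pi(z_i-s_iz_1)$. Therefore
$$
\operatorname{dist}(\beta_i,W_j)\le\tfrac87\big(1+\tfrac4{\sqrt{15}}\big)\epsilon_j\le3\epsilon_j .
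$$

On $v_1^\perp$, define the quadratic form
$$
R(\beta)=\sum_{j=1}^k\frac{\operatorname{dist}(\beta,W_j)^2}{(3j\epsilon_j)^2}.
$$
Then $R(\beta_i)\le\pi^2/6$. Every $j$-dimensional subspace contains a unit vector orthogonal to $W_j$. By the min–max principle, the $j$th smallest eigenvalue of $R$ is at least $(3j\epsilon_j)^{-2}$. In the corresponding orthonormal eigenbasis, $|\beta_{ij}|\le3j\epsilon_j\,\pi/\sqrt6\le4j\epsilon_j$. ∎

*Proof of the lower bound.* Suppose $91d<m^*$, and put $m=13d$. Then $\epsilon_j\binom{j+7m}{j}<1$ for all $j$. In particular $\epsilon_1<1/4$, and Lemma A.1 with $A=7$ gives
$$
4j\epsilon_j<\binom{j+m}{j}^{-1}=m\int_0^1t^j(1-t)^{m-1}\,dt .
$$
Take the coordinates of Lemma A.5 and the norm $\|c\|_*=\sum_j4j\epsilon_j|c_j|$. Since $\sum_{j\ge1}\binom{j-1+d}{d}t^j=t(1-t)^{-d-1}$, the path of Lemma A.4 has length at most
$$
8\sqrt d\,m\int_0^1t(1-t)^{m-d-2}\,dt
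=\frac{8\sqrt d\,m}{(m-d)(m-d-1)}
\le\frac{104}{138\sqrt d}<\frac{\pi}{4\sqrt d}.
$$
By Lemma A.3, every $J^{(r)}$ has a $d$-twin. Hence $91d^*\ge m^*$. ∎

### A.2 Proof of Theorem 4.1: Upper Bound

Fix $j$ as in the theorem, and write $\epsilon=\epsilon_j$. Put
$$
m=131m^*,\qquad d=12m=1572m^*,\qquad \eta=\frac1{4\sqrt m},\qquad \rho=\sqrt{6/m}.
$$
Lemma A.1 gives $\binom{j+m}{j}\ge66j/\epsilon$. Take $r\ge768^2\tau^2j^2m^3/\epsilon^2$, and suppose that $J^{(r)}$ has a $d$-twin $\tilde J$ with latent variable $U$. We construct a polynomial whose mean square under the twin is both equal to one and less than one.

**Step 1: A Lipschitz graph.** Choose $j+1$ judges, relabelled $0,\dots,j$, whose vectors $v_l$ span a parallelepiped of maximal volume. Each $v_l$ is at distance at least $\epsilon$ from the span of the other $j$. Otherwise, by the definition of $\epsilon_j$, an exchange would increase the volume. Their Gram matrix $G$ therefore satisfies $(G^{-1})_{ll}\le\epsilon^{-2}$.

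Let $Z_l=(ra_l)^{-1}\sum_{s=1}^r\tilde J_{l,s}$. Through order $d$, the vector $Z$ has the moments of $\mathcal N(0,\Gamma)$, where
$$
\Gamma=G+\operatorname{diag}\big(\sigma_l^2/(ra_l^2)\big).
$$
So $X=\Gamma^{-1/2}Z$ has standard Gaussian moments through order $d$. Since $\Gamma^{-1}\preceq G^{-1}$, every column of $\Gamma^{-1/2}$ has norm at most $1/\epsilon$. Thus
$$
|\Gamma^{-1/2}z|\le\|z\|_1/\epsilon\qquad\text{for all }z.\tag{4}
$$

Put $x(U)=\mathbb E[X\mid U]$. By monotonicity, the entries of $\Gamma^{1/2}(x(u)-x(u'))$ all have one sign. Hence (4) gives
$$
|x(u)-x(u')|\le\epsilon^{-1}\big|\langle\Gamma^{1/2}\mathbf 1,\ x(u)-x(u')\rangle\big| .
$$
As $\Gamma_{ll}\le2$, we have $|\Gamma^{1/2}\mathbf 1|\le\sqrt2(j+1)\le3j$. Use orthonormal coordinates whose first axis is parallel to $\Gamma^{1/2}\mathbf 1$, and write $X=(X_0,X_\perp)\in\mathbb R\times\mathbb R^j$, and likewise $x=(x_0,x_\perp)$. Then
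$$
|x(u)-x(u')|\le\frac{3j}{\epsilon}\,|x_0(u)-x_0(u')| .\tag{5}
$$

**Step 2: The scores stay near the graph.** Since $d$ is even, moment matching gives $\|\tilde J_{l,s}/a_l\|_{L^d}\le\tau\sqrt d$. Conditionally on $U$, apply symmetrization and Khintchine's inequality. Then apply Minkowski's inequality in $L^{d/2}$. This yields
$$
\big\|Z_l-\mathbb E[Z_l\mid U]\big\|_{L^d}
\le\frac{2\sqrt d}{r}\Big\|\Big(\sum_s\tilde J_{l,s}^2/a_l^2\Big)^{1/2}\Big\|_{L^d}
\le\frac{2d\tau}{\sqrt r}.
$$
By (4), the $L^d$ norm of $|X-x(U)|$ is at most $4jd\tau/(\epsilon\sqrt r)\le\eta/4$. The event $\mathcal B=\{|X-x(U)|>\eta\}$ therefore has probability at most $4^{-12m}$.

**Step 3: A polynomial concentrated near $X_0=0$.** Let $t_1<\dots<t_m$ be the positive zeros of the Hermite polynomial $\psi_{2m}$. We have
$$
\frac{\psi_{2m}(t)}{\psi_{2m}(0)}=\prod_i\Big(1-\frac{t^2}{t_i^2}\Big)=1-mt^2+\frac{m(m-1)}6t^4-\cdots .
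$$
It follows that $\sum_it_i^{-2}=m$ and $\sum_it_i^{-4}=m(2m+1)/3$. Hence $t_1^2\le3/(2m+1)\le\rho^2/4$.

Let $g$ be a multiple of the polynomial $\psi_{2m}(t)/(t^2-t_1^2)$, normalized by $\mathbb E\,g(X_0)^2=1$. It has degree $2m-2$, so it is orthogonal to $\psi_{2m}$. That is,
$$
\mathbb E\big[X_0^2\,g(X_0)^2\big]=t_1^2\le\rho^2/4 .\tag{6}
$$

**Step 4: A polynomial that nearly vanishes on the graph.** Cover $[-\rho-\eta,\rho+\eta]$ by intervals of length $\eta\epsilon/(3j)$. This needs at most $\lceil64.8\,j/\epsilon\rceil<66j/\epsilon\le\binom{j+m}{j}$ intervals. For each interval that contains a value $x_0(u)$, choose one such $u$ and call $x_\perp(u)$ an *anchor*.

Polynomials of degree at most $m$ on $\mathbb R^j$ form a space of dimension $\binom{j+m}{j}$. So a nonzero such polynomial $P$ vanishes at every anchor. Normalize it to have Gaussian mean square one, and put
$$
\Psi=g(X_0)P(X_\perp).
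$$
This polynomial has degree at most $3m$, and moment matching gives $\mathbb E\Psi^2=1$.

**Step 5: The contradiction.** We bound the contributions of three events that cover the sample space.

First, moment matching and (6) give
$$
\mathbb E[\Psi^2;\,|X_0|>\rho]\le\rho^{-2}\,\mathbb E[X_0^2\Psi^2]\le\tfrac14 .
$$

Second, Gaussian hypercontractivity states that $\mathbb EF^4\le9^n(\mathbb EF^2)^2$ for a polynomial $F$ of degree at most $n$ in Gaussian variables (Janson, 1997, Chapter 5). It applies to $\Psi$ because moments match through order $12m$. By Cauchy–Schwarz,
$$
\mathbb E[\Psi^2;\mathcal B]\le27^m\,4^{-6m}<0.01 .
$$

Third, let $\mathcal G=\{|X_0|\le\rho\}\setminus\mathcal B$. On $\mathcal G$ we have $|x_0(U)|\le\rho+\eta$, so (5) places $X_\perp$ within $2\eta$ of an anchor. Expand $P$ about $X_\perp$ and evaluate at that anchor. This gives
$$
|P(X_\perp)|\le\sum_{s=1}^m\frac{(2\eta)^s}{s!}\,\|\nabla^sP(X_\perp)\|_F\qquad\text{on }\mathcal G .
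$$
The Hermite expansion shows that $\mathbb E|\nabla F|^2\le m\,\mathbb EF^2$ under the Gaussian law whenever $\deg F\le m$. Iterating and using moment matching,
$$
\mathbb E\big[g(X_0)^2\,\|\nabla^sP(X_\perp)\|_F^2\big]\le m^s .
$$
Since $2\eta\sqrt m=1/2$, Minkowski's inequality gives
$$
\mathbb E[\Psi^2;\mathcal G]\le(e^{1/2}-1)^2<0.43 .
$$

Altogether $1=\mathbb E\Psi^2<0.25+0.01+0.43$, a contradiction. ∎

### A.3 Proof of Theorem 4.2 and Corollary 4.3

*Part (a).* Let $U'$ be an independent copy of $U$. Then
$$
\operatorname{Cov}(J)=\tfrac12\,\mathbb E\big[(f(U)-f(U'))(f(U)-f(U'))^\top\big]+\operatorname{diag}\big(\mathbb E\operatorname{Var}(J_i\mid U)\big).
$$
The entries of $f(U)-f(U')$ all have one sign, so both terms lie in the closed convex cone $\mathrm{CP}_p$.

*Part (b).* Let $B$ have $N$ columns, let $V$ be its range, and put $\mathcal K=V\cap(0,\infty)^p$. This is a nonempty open cone in $V$. Call a finite subset of $V$ a *chain* if all differences of distinct points lie in $\mathcal K\cup-\mathcal K$. If $Y'$ is supported on a chain, every coordinate of $Y'$ is an increasing function of $U=\sum_iY_i'$. Since $Y-\mathbb EY\in V$ almost surely, it suffices to prove the following claim.

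**Claim.** *For every $T\in\mathrm{Sym}^3(V)$, some law on a chain has mean $0$, covariance $\Sigma=BB^\top$ and third moment $T$.*

**Step 1: The covariance.** Let $W$ be uniform on $[0,1]$, and let $0<\eta<1$. For $l=1,\dots,N$, let $\zeta_l$ be the indicator of $\{W>\eta^l\}$, standardized to mean zero and variance one. For thresholds $s<t$, the correlation is $\sqrt{s(1-t)/(t(1-s))}\le\sqrt{s/t}$. So $\Gamma=\operatorname{Cov}(\zeta)$ tends to $I$ as $\eta\to0$, and $B\Gamma^{-1/2}$ is entrywise positive for small $\eta$. Then $B\Gamma^{-1/2}\zeta$ is supported on a chain and has mean $0$ and covariance $\Sigma$.

**Step 2: Enough atoms.** If $x$ is the top point of a chain, any point of the open set $x+\mathcal K$ extends the chain. A nonzero polynomial on $V$ cannot vanish on this set. After finitely many extensions, no nonzero polynomial on $V$ of degree at most three vanishes on the whole chain.

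Give the new points positive weights of small total mass, and renormalize. Let $\mu'$ and $\Sigma'$ be the new mean and covariance. The affine map $x\mapsto\Sigma^{1/2}\Sigma'^{-1/2}(x-\mu')$ of $V$ restores mean $0$ and covariance $\Sigma$. For small added mass it is close to the identity, so the image is still a chain. Call the resulting law $\nu$.

Evaluation on the support of $\nu$ is injective on polynomials of degree at most three. Equivalently, the linear map from signed weights on this support to moments of orders $0,\dots,3$ is onto.

**Step 3: The third moment.** Since $\mathcal K$ is an open cone, its cubes span $\mathrm{Sym}^3(V)$. We may therefore write
$$
T-\int x^{\otimes3}\,d\nu=\sum_{l=1}^Ms_l\,w_l^{\otimes3},\qquad s_l=\pm1,\quad w_l\in\mathcal K .
$$
Add an atom of mass $R^{-3l}$ at $s_lR^lw_l$ for each $l$. Its difference from any original atom, or from any new atom of smaller index, is $s_lR^l(w_l+O(1/R))$. So the support is a chain for large $R$.

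The new atoms supply exactly the missing third moment, and they change the moments of orders $0,1,2$ by $O(1/R)$. By Step 2, an $O(1/R)$ change in the weights of $\nu$ cancels these errors without changing the third moment. For large $R$, all weights remain positive. This proves the claim.

*Part (c).* Every interior point $\Sigma$ of $\mathrm{CP}_p$ has an entrywise positive factor (Dickinson, 2010). Indeed, let $E=I+\eta\mathbf 1\mathbf 1^\top$ with $\eta>0$ small. Then $E^{-1}\Sigma E^{-1}=B_0B_0^\top$ for a nonnegative $B_0$ without zero columns, and $EB_0$ is positive.

Such a $\Sigma$ is nonsingular, so the claim realizes every third moment, and a translation realizes every mean. The interior of $\mathrm{CP}_p$ is dense in it, and (a) gives the reverse inclusion. ∎

*Proof of Corollary 4.3.* In each case we exhibit a positive factor and apply (b). Case 1 was just treated.

In case 2, write the joint precision matrix as $K=s(I-A)$ with $s=\max_iK_{ii}$. The matrix $A$ is symmetric, nonnegative and irreducible. Its largest eigenvalue is below one, and by Perron–Frobenius this is its spectral radius. Hence
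$$
K^{-1/2}=s^{-1/2}\sum_{n\ge0}\binom{2n}{n}(A/4)^n
$$
is entrywise positive. Let $B$ consist of the rows indexed by the judges.

In case 3, $\operatorname{Cov}(Y)$ is the Gram matrix of finitely many planar vectors at pairwise acute angles. A rotation moves all of them into the open positive quadrant. Take them as the rows of $B$. ∎

### A.4 Proof of Theorem 4.4

**Order three.** The noiseless scores have covariance $2^{-k}\sum_{s\in\{\pm1\}^k}b_sb_s^\top$, where $(b_s)_{l,\pm}=1\pm\epsilon s_l>0$. Repeating queries only repeats coordinates of $b_s$. Theorem 4.2(b) gives $d^*\ge4$.

**Weak confounders.** There is a 5-wise independent uniform sign vector $s\in\{\pm1\}^k$ taking at most $8k^2$ values (Alon et al., 1986). Define a random vector $c$ as follows:

- with probability $(k-2)^2/(k+2)^2$, let $c=\sqrt{(k+2)/(k-2)}\;s$;
- otherwise, let $c$ be uniform on the $2k$ points $\pm\sqrt{(k+2)/2}\;e_l$.

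Every monomial of degree at most five with an odd exponent has mean zero. Direct substitution gives $\mathbb Ec_l^2=1$, $\mathbb Ec_l^4=3$, and $\mathbb Ec_l^2c_{l'}^2=1$ for $l\ne l'$. So this is a degree-5 rule.

Visiting the sign vectors first gives a path of $\ell_\infty$-length at most $8k^2\cdot2\sqrt5+2k\cdot2k<40k^2$. If $\epsilon\le k^{-2}/120$, then $40k^2\epsilon\le1/3<\pi/(4\sqrt5)$. Lemma A.3 with $\|c\|_*=\epsilon\|c\|_\infty$ gives $d^*\ge6$.

**Strong confounders.** Suppose that $J^{(r)}$ has a 4-twin, with $r\ge800(2+\sigma^2)/\epsilon^2$. Let $Z_{l,\pm}$ be the twin's averages over the $r$ queries, and put
$$
X_l=\frac{Z_{l,+}-Z_{l,-}}{\sqrt{4\epsilon^2+2\sigma^2/r}},\qquad
x(U)=\mathbb E[X\mid U],\qquad
q(U)=\frac1{2k}\sum_{l,\pm}\mathbb E[Z_{l,\pm}\mid U].
$$
Then $X$ has standard Gaussian moments through order four, and $\mathbb E\,q(U)^2\le2$. Monotonicity gives
$$
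\|x(u)-x(u')\|_1\le\frac k\epsilon\,|q(u)-q(u')| .
$$
Conditional independence gives $\mathbb E(X_l-x_l(U))^2\le(2+\sigma^2)/(2\epsilon^2r)\le1/1600$. Hence $\mathbb E\|X-x(U)\|_1\le k/40$.

Cover $[-30,30]$ by $N\le2401/\epsilon$ intervals of length $\epsilon/40$. For each interval $I$ that contains a value of $q$, choose $u_I$ with $q(u_I)\in I$. Choose $s_I\in\{\pm1\}^k$ with $\langle s_I,x(u_I)\rangle=\|x(u_I)\|_1$. When $q(U)\in I$,
$$
\|X\|_1\le\langle s_I,X\rangle+2\|X-x(u_I)\|_1\le\langle s_I,X\rangle+2\|X-x(U)\|_1+\frac k{20}.
$$
Since $\mathbb E\langle s_I,X\rangle^4=3k^2$, we have $\mathbb E\max_I|\langle s_I,X\rangle|\le(3Nk^2)^{1/4}$. By Cauchy–Schwarz and Chebyshev, the event $|q(U)|>30$ contributes at most $\sqrt2\,k/30<k/20$ to $\mathbb E\|X\|_1$. Hölder's inequality gives $\mathbb E|X_l|\ge1/\sqrt3$. Therefore
$$
\frac k{\sqrt3}\le(3Nk^2)^{1/4}+\frac{3k}{20}.
$$
It follows that $0.42^4k^2\le7203/\epsilon$, and so $\epsilon<3\cdot10^5k^{-2}$. For all larger $\epsilon$ there is no 4-twin. ∎

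### A.5 Proof of Theorem 4.5

**Step 1: A covariance inequality.** Let $f,g,\phi$ be bounded nondecreasing functions of $U$, with the range of $\phi$ in an interval of length $\ell$. We claim that
$$
\ell^2\operatorname{Cov}(f,g)\ge4\operatorname{Cov}(f,\phi)\operatorname{Cov}(g,\phi).\tag{7}
$$
Both sides are bilinear and symmetric in $(f,g)$. By the layer-cake formula, it suffices to take $f=\mathbf 1_A$ and $g=\mathbf 1_B$ for upper sets $B\subseteq A$, with probabilities $b\le a$. Then $\operatorname{Cov}(f,g)=b(1-a)$.

Center $\phi$, so that its values lie in $[-\ell_1,\ell_2]$ with $\ell_1+\ell_2=\ell$. We have $0\le\operatorname{Cov}(f,\phi)\le\ell_1(1-a)$ and $0\le\operatorname{Cov}(g,\phi)\le\ell_2b$. Since $4\ell_1\ell_2\le\ell^2$, (7) follows. The same decomposition shows that $\operatorname{Cov}(f,g)>0$ unless $f$ or $g$ is almost surely constant.

**Step 2: The eigenvalue bound.** Let $M=\operatorname{Cov}(f(U))/p$, which we may assume is nonzero. Delete its zero rows and columns. The remaining entries are positive, so $M$ has a positive unit eigenvector $w$ with eigenvalue $\kappa_1$.

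Apply (7) to $f_i$, $f_{i'}$ and $\phi=\sum_lw_lf_l$. We may take $\ell=\sqrt p$, and $\operatorname{Cov}(f_i,\phi)=p\kappa_1w_i$. This shows that $M-4\kappa_1^2ww^\top$ is entrywise nonnegative. Because $w$ is a positive eigenvector of this matrix, its spectral radius is $\kappa_1-4\kappa_1^2$. Its other eigenvalues are the other eigenvalues of $M$. This proves (2).

**Step 3: Sharpness.** Constant judges give the pair $(0,0)$. For any other pair satisfying (2), put
$$
t=\frac{\kappa_1-\kappa_2}{2\kappa_1}\in(0,\tfrac12],\qquad s=\frac{2\kappa_1}{\sqrt{\kappa_1-\kappa_2}}\le1 .
$$
Let $U$ be uniform on $[0,1]$. Take conditionally independent Bernoulli judges, half with mean $s\mathbf 1\{U>t\}$ and half with mean $s\mathbf 1\{U>1-t\}$. The two leading eigenvalues of $M$ are $s^2t/2=\kappa_1$ and $s^2t(1-2t)/2=\kappa_2$.

**Step 4: Finite samples.** The vector $Y=(J-\frac12\mathbf 1)/\sqrt p$ has norm at most $1/2$, and
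$$
\hat\Sigma/p=\frac1n\sum_iY_iY_i^\top-\bar Y\bar Y^\top .
$$
Let $F=\|\hat\Sigma-\operatorname{Cov}(J)\|_F/p$. The two terms contribute at most $1/(4\sqrt n)$ and $1/(2\sqrt n)$ to $\mathbb EF$. Changing one item changes $F$ by at most $3/(2n)$. By McDiarmid's inequality, with probability at least $1-\delta$,
$$
F\le t_n:=\frac3{4\sqrt n}\Big(1+\sqrt{2\log(1/\delta)}\Big).
$$
On this event, Weyl's inequality gives $|\hat\lambda_j-\kappa_j|\le\Delta/p+t_n$ for $j=1,2$. Both $\hat\lambda_1$ and $\kappa_1$ lie in $[0,1/4]$, where $x\mapsto x-4x^2$ is 1-Lipschitz. Inequality (3) now follows from (2). ∎
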